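\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\spnewtheorem{hypothesis}[theorem]{Hypothesis}{\bfseries}{\itshape}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\ensuremath{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Scheduling Graphs of Malleable Tasks on Multicore Clusters:
Conditionally Optimal Approximation Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Graphs of Malleable Tasks on Multicore Clusters}
\institute{}
\maketitle

\begin{abstract}
We consider the makespan of an arbitrary directed acyclic graph of malleable
tasks on a platform made of multicore nodes. Each task stays on one node, and
receives a fractional, time-varying share of its cores. For the speedup
$p^\alpha$, Guermouche, Marchal, Simon and Vivien obtained guarantees on two
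nodes, for trees or independent tasks, and left open the cases of more nodes
and of node-dependent exponents. We design a single algorithm for all these
platforms. Up to an arbitrarily small $\eps$, its approximation ratio is
$2^\alpha$ on arbitrarily many identical nodes, and $(K+1)^\alpha$ on
arbitrarily many nodes of $K$ sizes. On $K$ nodes of arbitrary sizes with
pairwise distinct exponents $\alpha_k$, it is the supremum of
$\sum_k\theta_k^{1-\alpha_k}$ over positive probability vectors $\theta$. Then,
assuming the layered-graph hypothesis of Bazzi and Norouzi-Fard, we prove that
improving any of these three ratios by a constant is NP-hard. Under the same
hypothesis, we determine the best possible ratio for every family of concave
speedup functions on a single node of arbitrary size. This ratio is $1$ only
when all the speedups are multiples of one power law.
\end{abstract}

\section{Introduction}
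\label{sec:intro}

Many numerical applications are executed as directed acyclic graphs (DAGs) whose
vertices are themselves parallel computations. When the number of cores given to
such a computation may change while it runs, the task is called
\emph{malleable}. Prasanna and Musicus~\cite{PM1,PM2} proposed to model its speed
on $p$ cores by $p^\alpha$, with $0<\alpha\le1$ and $p$ possibly fractional.
Guermouche, Marchal, Simon and Vivien~\cite{GMSV} showed experimentally that this
model fits the kernels of sparse direct solvers.

On a single shared-memory node, this model is very tractable. Series-parallel
graphs have a closed-form optimal schedule~\cite{PM1,PM2,GMSV}, and Makarychev and
Panigrahi~\cite{MP} give an approximation scheme for arbitrary DAGs. For general
concave speedups, they obtain the ratio $2+\eps$. Jansen and
Ohnesorge~\cite{JO} recently reached the same ratio for monotone \emph{moldable}
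tasks, whose number of cores is fixed when they start.

Much less is known when there are several nodes and each task has to be processed
on one of them. Guermouche et al.\ prove that the problem is NP-complete on two
nodes. They give a $(4/3)^\alpha$-approximation for trees on two identical nodes
and, under an integrality assumption, an approximation scheme for independent
tasks on two nodes of different sizes. They ask what can be achieved on more
nodes, and when $\alpha$ depends on the node, as it would with accelerators. For
arbitrary DAGs, the closest results that we know concern non-preemptive tasks
which do not share a processor. For sequential tasks, list scheduling has ratio
$2-1/m$ on $m$ identical processors~\cite{Graham}, and at most $K+1$ when each
task is bound to one of $K$ processor types~\cite{Jaffe}. When the scheduler also
chooses the types, Chen~\cite{Chen} obtains $1+\omega$, where $\omega\ge1$ and
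$\omega-\ln\omega=K$, and also treats tasks which are moldable within a type. On
processors of different speeds, Li~\cite{Li} improved the $O(\log m)$ ratio of
Chudak and Shmoys~\cite{CS} to $O(\log m/\log\log m)$. These bounds do not tell
what is gained when $\alpha<1$.

On the negative side, Svensson~\cite{Svensson} showed that the ratio 2 of list
scheduling is optimal under a variant of the Unique Games Conjecture. Bazzi and
Norouzi-Fard~\cite{BNF} extended this bound to preemptive tasks under a hypothesis
on layered graphs (Hypothesis~\ref{hyp} below). Jansen and Ohnesorge~\cite{JO}
have since proved the property of layered graphs needed to make this bound an
NP-hardness result. We keep the hypothesis, in its original form, as an explicit
assumption of all our hardness results. Our algorithmic results do not use it.

Our objective is to find the \emph{approximation threshold} of the problem, that
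is, the constant $\rho$ such that every ratio above $\rho$ can be achieved in
polynomial time, while achieving a ratio below $\rho$ is NP-hard. To benefit from
$\alpha<1$, a schedule has to run many tasks per node where the graph is wide, and
to give tasks a node of their own where it is narrow. A long task may live through
many such changes, and cannot be moved when they occur. Our main observation is
that the nodes need not be balanced at each instant. It is enough that each task
sees a fair load \emph{on average over its own lifetime}, for a suitable measure of
time. This is an equilibrium condition in a congestion game, which local search
can enforce.

The contributions of this paper are listed below. They all concern arbitrary DAGs,
the platform is part of the input, and the thresholds assume
Hypothesis~\ref{hyp}.
\begin{itemize}
\item In Sect.~\ref{sec:algo}, we give an algorithm for any number of nodes and
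  any concave speedups, which may depend on the task and on the node type. Its
  ratio is given by an explicit system of linear inequalities.
\item In Sect.~\ref{sec:shared}, we prove that on one node this ratio is the
  threshold, for every family of speedups. The law of Prasanna and Musicus is the
  only one whose threshold is 1.
\item In Sect.~\ref{sec:dist}, we address the two questions of~\cite{GMSV}. For
  the speedup $p^\alpha$, the threshold is $2^\alpha$ on arbitrarily many
  identical nodes, and $(K+1)^\alpha$ on arbitrarily many nodes of $K$ sizes. We
  also determine it for $K$ nodes with pairwise distinct exponents.
\end{itemize}

\section{Variants of the Malleable Task Model}
\label{sec:variants}

The measurements of~\cite{GMSV} suggest several departures from a single power
law. The fitted exponents range from 0.78 to 0.95, depending on the size and on
the partitioning of the matrix. The speedup also stalls beyond some number of
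cores, which may be modeled by $\min(p,\bar p)^\alpha$. Finally, a cluster has many
nodes, and they need not be alike.

Table~\ref{tab} evaluates our results on these variants. Letting the exponent
depend on the task costs about 3\%. Letting it depend on the node, within the same
range, costs almost 90\% with only two nodes. These are worst-case values over all
DAGs, not predictions for a particular solver.

\begin{table}[tb]
\centering
\caption{Approximation thresholds for arbitrary DAGs. The upper bounds are
unconditional, and the lower bounds assume Hypothesis~\ref{hyp}. Numerical values
are rounded, and use $\alpha=0.9$ unless other exponents are given.}
\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Platform & Speedup & Threshold & Value\\
\hline
one node & $p^\alpha$ & $1$~\cite{MP} & $1$\\
one node & task exponents in $[0.78,0.95]$ & Theorem~\ref{th:shared} & $1.034$\\
one node & $\min(p,\bar p)^\alpha$ & $1+\alpha(1-\alpha)^{1/\alpha-1}$ & $1.697$\\
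many identical nodes & $p^\alpha$ & $2^\alpha$ & $1.866$\\
many nodes, two sizes & $p^\alpha$ & $3^\alpha$ & $2.688$\\
two nodes & $p^{0.78}$ and $p^{0.95}$ & Theorem~\ref{th:distinct} & $1.875$\\
\hline
\end{tabular}
\end{table}

\section{Model and Notations}
\label{sec:model}

The platform has $K$ types of nodes. There are $m_k\ge1$ nodes of type $k$, each
with $p_k$ cores, and the $m=\sum_k m_k$ nodes are listed in the input. The
application is a DAG of $n$ tasks $T_1,\dots,T_n$, where $T_i$ has length $L_i>0$.

A \emph{speedup function} is a continuous, nondecreasing and concave function $f$
on $[0,\infty)$, with $f(0)=0$ and $f(x)>0$ for $x>0$. In particular,
$f(zx)\le zf(x)$ for $z\ge1$. For each type $k$ we fix a nonempty family $\F_k$ of
speedup functions. Task $T_i$ either has a speedup $f_{ik}\in\F_k$ on type $k$, or
is forbidden on this type. Every task is allowed on some type. In the
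\emph{power-law model}, no task is forbidden anywhere, and
$f_{ik}(x)=x^{\alpha_k}$ for fixed exponents $\alpha_k\in(0,1]$.

A schedule assigns each task to a single node; this is the constraint called \R{}
in~\cite{GMSV}. It also gives the task a piecewise continuous, nonnegative share of
the cores of this node. With a share $x$ on type $k$, task $T_i$ performs work at
rate $f_{ik}(x)$, and it completes when it has performed $L_i$. The schedule is
valid when:
\begin{itemize}
\item the shares on a node of type $k$ never add up to more than $p_k$;
\item a task has a positive share only after its predecessors have completed;
\item every task completes.
\end{itemize}
As in~\cite{GMSV}, edges carry no communication cost. We write $\OPT$ for the
optimal makespan.

We assume that the speedups can be evaluated in polynomial time, and we treat their
values as exact. This is harmless. The algorithm can work with rational
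underestimates within a factor $1+\eps$, at the price of the same factor in the
makespan. The reductions use a constant number of task lengths, which can be
rounded in the same way.

We now define the ratio that will appear in all our results. Let
$\sigma_k=1-1/m_k$.

\begin{definition}
\label{def:cert}
A \emph{certificate} is a nonnegative vector $(a,c_1,\dots,c_K)$ such that
\begin{equation}
\label{eq:cert}
f\bigl((y+\sigma_k)\,x\bigr)\le(a+c_ky)\,f(x)
\qquad\text{for all $k$, all $f\in\F_k$ and all $x,y>0$.}
\end{equation}
Its \emph{value} is $a+\sum_kc_k$. We denote by $\rho$ the least value of a
certificate.
\end{definition}

The all-ones vector is a certificate, and certificates form a closed set, so the
minimum exists and $1\le\rho\le K+1$. We also allow $m_k=\infty$, that is
$\sigma_k=1$. A certificate for this choice is valid for any number of nodes.

The hard instances will be built from dual objects. A \emph{pattern} is a finite
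sequence of \emph{phases} $(k_e,f_e,x_e,y_e,\theta_e)$, with $f_e\in\F_{k_e}$ and
$x_e,y_e,\theta_e>0$, such that
\[
\sum_e\theta_e\le1
\qquad\text{and}\qquad
\sum_{e\,:\,k_e=k}\theta_ey_e\le1\quad\text{for every }k.
\]
Its value is $\sum_e\theta_ev_e$, where
$v_e=f_e\bigl((y_e+\sigma_{k_e})x_e\bigr)/f_e(x_e)$. Let $\Theta$ be the set of
vectors of $K$ positive numbers with sum 1.

\begin{lemma}
\label{lem:dual}
The supremum of the values of the patterns is $\rho$. In the power-law model,
\begin{equation}
\label{eq:power}
\rho=\sup_{\theta\in\Theta}\ \sum_{k=1}^K\theta_k
\Bigl(\frac1{\theta_k}+1-\frac1{m_k}\Bigr)^{\alpha_k}.
\end{equation}
\end{lemma}

\begin{proof}
For any certificate and any pattern,
$\sum_e\theta_ev_e\le\sum_e\theta_e(a+c_{k_e}y_e)\le a+\sum_kc_k$. Conversely, let
$0<\rho'<\rho$. The nonnegative vectors of value at most $\rho'$ form a compact
set, and each of them violates one of the closed constraints~\eqref{eq:cert}.
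Hence finitely many of these constraints, say $a+c_{k_e}y_e\ge v_e$, already force
$a+\sum_kc_k>\rho'$. The positive entries $\theta_e$ of an optimal dual solution of
this finite linear program give a pattern of value greater than $\rho'$.

In the power-law model, one phase per type with $y_k=1/\theta_k$ gives the sum
in~\eqref{eq:power}. For an arbitrary pattern, let $\bar\theta_k$ be the sum of the
$\theta_e$ with $k_e=k$. When $\bar\theta_k>0$, concavity shows that these phases
contribute at most
\[
\bar\theta_k(1/\bar\theta_k+\sigma_k)^{\alpha_k}
=\bar\theta_k^{\,1-\alpha_k}(1+\sigma_k\bar\theta_k)^{\alpha_k}.
\]
This expression is positive, continuous and nondecreasing on $(0,1]$, and
$\sum_k\bar\theta_k\le1$. The value of the pattern is thus at most the supremum
in~\eqref{eq:power}.\qed
\end{proof}

\section{An Algorithm for All Platforms}
\label{sec:algo}

In this section, we turn a certificate into an approximation algorithm. We fix a
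certificate with positive entries and value $A$, and a number $0<\eps\le1/2$.

The algorithm first solves a linear program, which gives each task a window on a
\emph{virtual} time axis, as well as a weight. It then chooses a type for each
task, and then a node of this type. In the final schedule, each node is divided in
proportion to the weights, and the virtual clock is slowed down when the total
weight is large. The linear program is of the kind used in~\cite{CS,MP}, and
proportional sharing is used on a single node in~\cite{MP}. Windows with a
resource budget also appear in~\cite{JO}. The new steps are the choice of the clock
and, relative to this clock, the choices of the types and of the nodes. We prove
three lemmas before the main theorem.

Let $D=\lceil n/\eps\rceil$. A \emph{mode} of $T_i$ is a pair $(k,x)$, where $T_i$
is allowed on type $k$ and $x\in\{1/D,2/D,\dots,1\}$. The variable $t_{ikx}\ge0$
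stands for the time during which $T_i$ holds a fraction $x$ of a node of type $k$,
and we write $d_i=\sum_{k,x}t_{ikx}$. We minimize $\tau$ subject to
\begin{align}
&\textstyle\sum_{k,x}t_{ikx}\,f_{ik}(xp_k)\ge L_i
  &&\text{for every task $T_i$},\label{lp:work}\\
&\textstyle\sum_{i,x}x\,t_{ikx}\le m_k\tau
  &&\text{for every type $k$},\label{lp:area}\\
&s_i+d_i\le s_j
  &&\text{for every edge $T_i\to T_j$},\label{lp:prec}\\
&0\le s_i\le\tau-d_i,\qquad d_i\ge\tau/(2D)
  &&\text{for every task $T_i$}.\label{lp:box}
\end{align}
The lower bound on $d_i$ is only needed for the running time.

\begin{lemma}
\label{lem:lp}
The optimal value of the linear program is at most $(1+2\eps)\OPT$.
\end{lemma}

\begin{proof}
Take a valid schedule of makespan $M$ in which completed tasks hold no cores. Let
$t_{ikx}$ be the time during which $T_i$ holds a fraction in $(x-1/D,x]$ of a node
of type $k$. Then, for each task, add $M/D$ to one of its variables. Set
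$\tau=(1+2\eps)M$.

Constraint~\eqref{lp:work} holds because speedups are nondecreasing. The rounding
of the fractions and the additions each contribute at most $nM/D\le\eps M$ to the
left-hand side of~\eqref{lp:area}, which is therefore at most $(m_k+2\eps)M$. The
tasks of a path hold cores at disjoint times, so their $d_i$ add up to at most
$(1+\eps)M$. Finally, $d_i\ge M/D\ge\tau/(2D)$. The earliest starting times $s_i$
thus satisfy~\eqref{lp:prec} and~\eqref{lp:box}.\qed
\end{proof}

From now on, we fix an optimal solution. The \emph{window} of $T_i$ is
$I_i=[s_i,s_i+d_i)$. We define the \emph{weight} $\pi_i$ of $T_i$, and the total
weight $w(u)$ and \emph{dilation} $\lambda(u)$ at virtual time $u$, by
\[
\pi_i=\frac1{d_i}\sum_{k,x}t_{ikx}\,\frac{c_k\,x}{m_k},\qquad
w(u)=\sum_{i\,:\,u\in I_i}\pi_i,\qquad
\lambda(u)=a+w(u).
\]
By~\eqref{lp:area},
\begin{equation}
\label{eq:length}
\int_0^\tau\lambda(u)\,du=a\tau+\sum_id_i\pi_i\le A\tau .
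\end{equation}

A task will keep its weight whatever type it is sent to. The types can therefore be
chosen separately for each task. For a mode $(k,x)$ of $T_i$, let
\[
r_{ikx}=\frac{c_k\,x}{m_k\,\pi_i}
\qquad\text{and}\qquad
B_{ikx}=\int_{I_i}\frac{a+r_{ikx}\,w(u)}{\lambda(u)}\,du .
\]

\begin{lemma}
\label{lem:mode}
Every task $T_i$ has a mode $(k,x)$ such that
$d_i^2\,f_{ik}(xp_k)\ge L_i\,B_{ikx}$.
\end{lemma}

\begin{proof}
Average over the modes with the coefficients $t_{ikx}/d_i$. The average of
$r_{ikx}$ is 1 by definition of $\pi_i$. As $B_{ikx}$ is affine in $r_{ikx}$, its
average is $d_i$. By~\eqref{lp:work}, the average of $f_{ik}(xp_k)$ is at least
$L_i/d_i$. The inequality holds on average, hence for some mode.\qed
\end{proof}

We select such a mode $(k_i,x_i)$ for each task. A \emph{placement} puts each $T_i$
on a node of type $k_i$. For $u\in I_i$, let $O_i(u)$ be the total weight of the
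other tasks which are placed on the same node as $T_i$ and whose windows contain
$u$. We call the placement \emph{fair} if, for every task $T_i$,
\begin{equation}
\label{eq:fair}
\int_{I_i}\frac{\pi_i+m_{k_i}O_i(u)}{\lambda(u)}\,du
\ \le\ (1+\eps)\int_{I_i}\frac{w(u)}{\lambda(u)}\,du .
\end{equation}
All these averages use the same measure $du/\lambda(u)$. This makes the
interactions between tasks symmetric, and lets us use the potential of weighted
congestion games with linear delays~\cite{FKS}.

\begin{lemma}
\label{lem:place}
A fair placement can be computed in time polynomial in the input size, in $1/\eps$
and in $A/c_{\min}$, where $c_{\min}=\min_kc_k$.
\end{lemma}

\begin{proof}
Let $\mu_{ij}=\int_{I_i\cap I_j}du/\lambda(u)$, and let
$E_i=\sum_j\pi_j\mu_{ij}$, which is the integral on the right-hand side
of~\eqref{eq:fair}. For a node $\nu$, let $C_i(\nu)$ be the sum of $\pi_j\mu_{ij}$
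over the tasks $T_j\ne T_i$ placed on $\nu$. If $T_i$ is placed on $\nu$,
then~\eqref{eq:fair} reads
\[
\pi_i\mu_{ii}+m_{k_i}C_i(\nu)\le(1+\eps)E_i .
\]
The sum of $C_i(\cdot)$ over the $m_{k_i}$ nodes of type $k_i$ is at most
$E_i-\pi_i\mu_{ii}$. Hence one of these nodes, say $\nu'$, satisfies
$\pi_i\mu_{ii}+m_{k_i}C_i(\nu')\le E_i$.

We start from any placement. As long as some task $T_i$ violates~\eqref{eq:fair},
we move it from its node $\nu$ to such a node $\nu'$. Let $\Phi$ be the sum of
$\pi_i\pi_j\mu_{ij}$ over the unordered pairs of distinct tasks placed on the same
node. The move decreases $\Phi$ by
\[
\pi_i\bigl(C_i(\nu)-C_i(\nu')\bigr)>\frac{\eps\,\pi_iE_i}{m_{k_i}}
\ge\frac{\eps\,\pi_i^2\mu_{ii}}{m}.
\]
Every weight lies between $c_{\min}/(Dm)$ and $A$. Thus $\lambda\le(n+1)A$, and
$\mu_{ii}\ge\tau/(2D(n+1)A)$ by~\eqref{lp:box}. On the other hand,
$0\le\Phi\le\int_0^\tau w^2/\lambda\le A\tau$ by~\eqref{eq:length}. The number of
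moves is therefore at most $2(n+1)D^3m^3(A/c_{\min})^2/\eps$.\qed
\end{proof}

\begin{theorem}
\label{th:algo}
Given a certificate with positive entries and value $A$, and $0<\eps\le1/2$, a valid
schedule of makespan at most $(1+4\eps)A\cdot\OPT$ can be computed in time
polynomial in the input size, in $1/\eps$ and in $A/c_{\min}$.
\end{theorem}

\begin{proof}
We use a fair placement, and we map the virtual time $u$ to the real time
$(1+\eps)\int_0^u\lambda$. At virtual time $u\in I_i$, task $T_i$ receives the
fraction
\[
\varphi_i(u)=\frac{\pi_i}{\pi_i+O_i(u)}
\]
of its node; if it has already completed, these cores stay idle. The fractions on a
node add up to at most 1, and they change only at the endpoints of the windows.

We show that $T_i$ completes within its window. Write $k=k_i$, $x=x_i$, $f=f_{ik}$,
$r=r_{ikx}$ and $B=B_{ikx}$. For $u\in I_i$, let
\[
y(u)=x\Bigl(\frac1{m_k}+\frac{O_i(u)}{\pi_i}\Bigr)>0 .
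\]
As $x\le1$, we have $x/\varphi_i(u)=y(u)+\sigma_kx\le y(u)+\sigma_k$. The
monotonicity of $f$ and~\eqref{eq:cert} give
\begin{equation}
\label{eq:rate}
f(xp_k)\le f\bigl((y(u)+\sigma_k)\,\varphi_i(u)p_k\bigr)
\le\bigl(a+c_ky(u)\bigr)\,f\bigl(\varphi_i(u)p_k\bigr).
\end{equation}
Moreover, $c_ky(u)=r\,(\pi_i+m_kO_i(u))$. By~\eqref{eq:fair},
\begin{equation}
\label{eq:avg}
\int_{I_i}\frac{a+c_ky(u)}{\lambda(u)}\,du\le(1+\eps)B .
\end{equation}
We apply in turn~\eqref{eq:rate}, the Cauchy--Schwarz inequality
with~\eqref{eq:avg}, and Lemma~\ref{lem:mode}. The work that $T_i$ can perform in
its window is
\begin{align*}
(1+\eps)\int_{I_i}f\bigl(\varphi_i(u)p_k\bigr)\lambda(u)\,du
&\ge(1+\eps)\,f(xp_k)\int_{I_i}\frac{\lambda(u)}{a+c_ky(u)}\,du\\
&\ge f(xp_k)\,\frac{d_i^2}{B}\ \ge\ L_i .
\end{align*}
The precedence constraints now follow from~\eqref{lp:prec}. By~\eqref{eq:length}
and Lemma~\ref{lem:lp}, the makespan is at most
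$(1+\eps)(1+2\eps)A\cdot\OPT\le(1+4\eps)A\cdot\OPT$.\qed
\end{proof}

When $K$, the families $\F_k$ and the numbers $m_k$ (possibly $\infty$) are fixed,
we round an optimal certificate up to nearby positive rationals.
Theorem~\ref{th:algo} then gives a polynomial-time $(\rho+\eps)$-approximation for
every $\eps>0$.

\section{Optimal Ratio for Shared-Memory Platforms}
\label{sec:shared}

We now show that on a single node, and under the following hypothesis, $\rho$ is the
threshold for every family of speedups. The two lemmas of this section will also be
used for distributed memory.

\begin{hypothesis}[{\cite[Hypothesis~5]{BNF}}]
\label{hyp}
For all $\gamma,\delta>0$ and all integers $H,Q>1$, the following problem is
NP-hard. Given a graph with layers $V_1,\dots,V_H$ of $N$ vertices each, whose edges
join consecutive layers, distinguish between two cases.
\begin{description}
\item[Yes:] Each $V_h$ can be partitioned into sets $V_{h,0},\dots,V_{h,Q-1}$ of
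  size at least $(1-\gamma)N/Q$, so that no edge joins $V_{h,b}$ to $V_{h+1,b'}$
  with $b'<b$.
\item[No:] For every $h<H$, any subset of $V_h$ and any subset of $V_{h+1}$, both
  of size at least $\delta N$, are joined by an edge.
\end{description}
\end{hypothesis}

As in~\cite{Svensson,BNF}, the layers can be pipelined in the first case, and have
to be processed almost one after the other in the second case. We need a version of
this fact in which the durations follow a prescribed periodic sequence.

\begin{lemma}
\label{lem:pipe}
Fix positive numbers $\theta_1,\dots,\theta_S$ with sum at most 1, positive integers
$g_1,\dots,g_S$, an integer $Z\ge2$, and $0<\eta<1/3$. Consider DAGs with $ZS$
layers where, for some integer $N$, layer $zS+e$ ($0\le z<Z$, $1\le e\le S$) has
$Ng_e$ tasks, said to be of phase $e$. Under Hypothesis~\ref{hyp}, it is NP-hard to
distinguish between two cases.
\begin{description}
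\item[Yes:] The tasks can be given half-open intervals in $[0,Z+1]$, of length
  $\theta_e$ for phase $e$, which respect the precedence constraints, and such that
  each instant lies in at most $(1+\eta)\theta_eNg_e$ intervals of phase $e$.
\item[No:] Whatever the lengths and the platform, every valid schedule has instants
  $0=t_0<t_1<\dots<t_{ZS}$, not exceeding its makespan, such that at least a
  fraction $1-\eta$ of the tasks of layer $h$ are processed entirely within
  $[t_{h-1},t_h]$.
\end{description}
\end{lemma}

\begin{proof}
We use Hypothesis~\ref{hyp} with $H=ZS$, $\delta=\eta/3$,
$Q\ge1/(\delta\min_e\theta_e)$ and $\gamma=\delta/Q$. Each vertex of layer $zS+e$
becomes a group of $g_e$ tasks. For each edge between $v\in V_h$ and
$v'\in V_{h+1}$, all the tasks of $v$ precede all the tasks of $v'$.

In the Yes case, each set $V_{h,b}$ has at most
$N-(Q-1)(1-\gamma)N/Q\le(1+\delta)N/Q$ vertices. We start the intervals of
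$V_{zS+e,\,b}$ at time
\[
z+\theta_1+\dots+\theta_{e-1}+b/Q .
\]
The precedence constraints hold because $b$ does not decrease along an edge and
$\sum_e\theta_e\le1$. For a fixed phase $e$, distinct pairs $(z,b)$ give distinct
points of a grid of step $1/Q$. An instant is therefore covered by at most
$\theta_eQ+1\le(1+\delta)\theta_eQ$ of these sets. We conclude with
$(1+\delta)^2\le1+\eta$.

In the No case, let $t_h$ be the first instant at which fewer than $\delta N$ groups
of layer $h$ are unfinished. At any earlier instant, at least $\delta N$ of them are
unfinished, and no edge joins them to a group of layer $h+1$ which has started. So
fewer than $\delta N$ groups of layer $h+1$ start before $t_h$. Hence more than
$(1-2\delta)N$ groups of this layer are processed within $[t_h,t_{h+1}]$, and in
particular $t_h<t_{h+1}$. The same holds for the first layer with $t_0=0$.\qed
\end{proof}

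\begin{lemma}
\label{lem:count}
If $n'\ge1$ tasks of length $L$ and speedup $f$ are processed entirely on a node
with $p$ cores within an interval of length $\Delta$, then
$L\le\Delta\,f(p/n')$.
\end{lemma}

\begin{proof}
One of the tasks has an average share of at most $p/n'$ over the interval. By
Jensen's inequality, its average rate is at most $f(p/n')$.\qed
\end{proof}

The next theorem describes a single node when $K=1$. We state it for several nodes of
different types, such as a processor and its accelerators, since the proof is the
same.

\begin{theorem}
\label{th:shared}
Fix the families $\F_1,\dots,\F_K$. Consider platforms with one node of each type,
where the numbers of cores are part of the input and tasks may be forbidden on some
nodes. Under Hypothesis~\ref{hyp}, the approximation threshold is $\rho$. In
particular, on a single node with speedups in $\F$, it is
\[
\rho(\F)=\min\bigl\{a+c\ :\ a,c\ge0,\ \ f(yx)\le(a+cy)f(x)\ \
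\forall f\in\F,\ \forall x,y>0\bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:algo}. Let $0<\rho'<\rho$. All the $\sigma_k$ are
zero, so Lemma~\ref{lem:dual} gives a pattern with
$\sum_e\theta_ef_e(y_ex_e)/f_e(x_e)>\rho'$. Choose an integer
$P\ge\max_ex_e/\eta$, and apply Lemma~\ref{lem:pipe} with
$g_e=\lfloor P/x_e\rfloor\ge(1-\eta)P/x_e$. Each node has $NP$ cores. A task of
phase $e$ has length $\theta_ef_e(y_ex_e)$, has speedup $f_e$ on node $k_e$, and is
forbidden elsewhere.

In the Yes case, a task of phase $e$ completes in its interval if it receives
$y_ex_e$ cores. The demand on node $k$ is then at most
\[
\sum_{e\,:\,k_e=k}(1+\eta)\,\theta_eNg_e\,y_ex_e\le(1+\eta)NP .
\]
We divide all the shares by $1+\eta$ and stretch time by the same factor. By
concavity, the result is valid, so $\OPT\le(1+\eta)(Z+1)$.

In the No case, let $h$ be a layer of phase $e$, and let $\Delta=t_h-t_{h-1}$. At
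least $(1-\eta)^2NP/x_e$ of its tasks are processed within $[t_{h-1},t_h]$. By
Lemma~\ref{lem:count},
\[
\theta_ef_e(y_ex_e)\le\Delta\,f_e\bigl(x_e/(1-\eta)^2\bigr)
\le\Delta\,f_e(x_e)/(1-\eta)^2 .
\]
Summing over the layers gives $\OPT\ge(1-\eta)^2Z\rho'$. The ratio between the two
bounds tends to $\rho'$ when $\eta\to0$ and $Z\to\infty$.\qed
\end{proof}

\begin{corollary}
\label{cor:unique}
We have $\rho(\F)=1$ if and only if all the functions of $\F$ are multiples of the
same power $x^\alpha$. Under Hypothesis~\ref{hyp}, and unless $\mathrm{P=NP}$, no
other family admits a polynomial-time approximation scheme for DAGs on a single node
of arbitrary size.
\end{corollary}

\begin{proof}
For multiples of $x^\alpha$, the pair $(1-\alpha,\alpha)$ is a certificate.
Conversely, take a certificate with $a+c=1$, and let $f\in\F$. Then
$f(yx)-f(x)\le c\,(y-1)f(x)$ for all $y>0$, with equality at $y=1$. Hence
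$xf'(x)=cf(x)$ wherever $f$ is differentiable. As $\ln f$ is locally Lipschitz on
$(0,\infty)$, we get $f(x)=f(1)\,x^c$.\qed
\end{proof}

We can now derive the single-node entries of Table~\ref{tab}. For $0<\alpha<1$,
minimizing $(a+cy)/y^\alpha$ shows that $y^\alpha\le a+cy$ holds for all $y>0$ if
and only if
\begin{equation}
\label{eq:amgm}
a^{1-\alpha}c^{\alpha}\ge(1-\alpha)^{1-\alpha}\alpha^{\alpha}.
\end{equation}
When the exponents of the tasks range over an interval, it suffices to
impose~\eqref{eq:amgm} at its two ends, and both constraints are tight at the
optimum. For $[0.78,0.95]$, this gives $a\approx0.131$ and $c\approx0.903$. For
$f(x)=\min(x,\bar p)^\alpha$, we have $\sup_xf(yx)/f(x)=\max(1,y^\alpha)$, which adds
the constraint $a\ge1$ to~\eqref{eq:amgm}. The optimum is then $a=1$ and
$c=\alpha(1-\alpha)^{1/\alpha-1}$.

\section{Optimal Ratios for Distributed Memory}
\label{sec:dist}

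We return to the platforms considered in~\cite{GMSV}. The lower bounds of this section
hold in the power-law model: any task may run on any node, and its speedup depends
only on the node. We first consider many homogeneous nodes, then many heterogeneous
nodes, and finally a fixed number of nodes with distinct exponents.

\subsection{Many Homogeneous Multicore Nodes}

\begin{theorem}
\label{th:hom}
On $m$ identical nodes with speedup $p^\alpha$, there is a polynomial-time
$\bigl((2-1/m)^\alpha+\eps\bigr)$-approximation for every $\eps>0$. When $m$ is part
of the input, and under Hypothesis~\ref{hyp}, the approximation threshold is
$2^\alpha$, even if all tasks have the same length.
\end{theorem}

\begin{proof}
The tangent to $y\mapsto(y+1-1/m)^\alpha$ at $y=1$ gives a certificate of value
$(2-1/m)^\alpha$, whose slope $c_1$ is at least $\alpha/2$. We round it up slightly
and apply Theorem~\ref{th:algo}. The lower bound is the case $K=1$ of the reduction
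in Theorem~\ref{th:het} below.\qed
\end{proof}

The source of the factor $2^\alpha$ is simple, and follows the construction of
Svensson~\cite{Svensson}. Each layer has slightly more tasks than there are nodes.
If the layers can be pipelined, every task gets a node of its own. Otherwise, in each
layer, two tasks have to share a node.

\subsection{Many Heterogeneous Multicore Nodes}

\begin{theorem}
\label{th:het}
Fix $K$ and $\alpha_1,\dots,\alpha_K$, and consider the power-law model where the
$m_k$ and the $p_k$ are part of the input. Let
\[
\rho^+=\sup_{\theta\in\Theta}\sum_{k=1}^K\theta_k\Bigl(1+\frac1{\theta_k}\Bigr)^{\alpha_k}
\qquad\text{and}\qquad
\rho^-=\frac1K\sum_{k=1}^K(K+1)^{\alpha_k}.
\]
There is a polynomial-time $(\rho^++\eps)$-approximation for every $\eps>0$. Under
Hypothesis~\ref{hyp}, achieving any constant ratio below $\rho^-$ is NP-hard. If all
the exponents are equal to $\alpha$, then $\rho^-=\rho^+=(K+1)^\alpha$.
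\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:algo} and from~\eqref{eq:power} with
$m_k=\infty$. For equal exponents, Jensen's inequality gives
$\sum_k\theta_k(1+1/\theta_k)^\alpha\le(K+1)^\alpha$, with equality when all the
$\theta_k$ are equal.

For the lower bound, we make the nodes slower and far more numerous from one type to
the next, as is done in~\cite{BNF} for related machines. Choose positive integers
$p_K,\dots,p_1$, in this order, such that
$p_k^{\alpha_k}\ge(K+1)\,p_l^{\alpha_l}$ whenever $l>k$. Let
\[
\theta=\frac{1-3\eta}{K}
\qquad\text{and}\qquad
n_{lk}=p_l\Bigl(\frac{K+1}{p_k}\Bigr)^{\alpha_k/\alpha_l}.
\]
Note that $n_{kk}=K+1$, and that $n_{lk}\le1$ for $l>k$. Then choose integers
$g_1,\dots,g_K$, in this order, such that $g_k\ge1/\theta$ and
$\sum_{l<k}g_ln_{lk}\le\eta g_k$.

We apply Lemma~\ref{lem:pipe} with $K$ phases, all of duration $\theta$. A task of
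phase $k$ has length $\theta p_k^{\alpha_k}$, and there are
$m_k=\lfloor(1+\eta)\theta Ng_k\rfloor\ge1$ nodes of type $k$. Since
$(1+\eta)(1-3\eta)<1-2\eta$, we have
\begin{equation}
\label{eq:few}
Km_k<(1-2\eta)Ng_k .
\end{equation}

In the Yes case, each instant lies in at most $m_k$ intervals of phase $k$. Taking
the intervals by starting times, we can give each task of phase $k$ a whole node of
type $k$ during its interval. Thus $\OPT\le Z+1$.

In the No case, let $h$ be a layer of phase $k$, and suppose that
$t_h-t_{h-1}<\theta(K+1)^{\alpha_k}$. We count the tasks of this layer which are
processed within $[t_{h-1},t_h]$. By Lemma~\ref{lem:count}, a node of type $l$
processes strictly fewer than $n_{lk}$ of them. Hence:
\begin{itemize}
\item the nodes of types $l>k$ process none;
\item the nodes of type $k$ process at most $K$ each, so fewer than
  $(1-2\eta)Ng_k$ in total by~\eqref{eq:few};
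\item the nodes of types $l<k$ process at most
  $\sum_{l<k}m_ln_{lk}\le N\sum_{l<k}g_ln_{lk}\le\eta Ng_k$.
\end{itemize}
The total is below $(1-\eta)Ng_k$, which contradicts Lemma~\ref{lem:pipe}. Summing
over the layers, we get $\OPT\ge Z\theta\sum_k(K+1)^{\alpha_k}=(1-3\eta)Z\rho^-$. It
remains to let $\eta\to0$ and $Z\to\infty$.\qed
\end{proof}

For unequal exponents, the two bounds need not coincide. For two types with
exponents 0.78 and 0.95, they are approximately $2.598$ and $2.607$.

The guarantee $(K+1)^\alpha$ does not require exact power laws. The tangent to
$y\mapsto(1+y)^\alpha$ at $y=K$ gives
\begin{equation}
\label{eq:explicit}
c_1=\dots=c_K=\alpha(K+1)^{\alpha-1},\qquad a=(K+1)^\alpha-Kc_1>0 .
\end{equation}
This is a certificate as soon as every speedup satisfies $f(zx)\le z^\alpha f(x)$ for
$z\ge1$. It thus covers exponents at most $\alpha$, saturation points and
acceleration factors which all depend on both the task and the node type. It also
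gives a guarantee when the number of node sizes is not bounded.

\begin{corollary}
\label{cor:sizes}
On $m$ nodes of arbitrary sizes with speedup $p^\alpha$, there is a polynomial-time
$(1+\eps)(2\lceil\log_2m\rceil+4)^\alpha$-approximation for every $\eps>0$. Under
Hypothesis~\ref{hyp}, achieving any constant ratio is NP-hard.
\end{corollary}

\begin{proof}
We use the preprocessing of~\cite{CS}. Let $p$ be the largest size. Discard the nodes
with fewer than $p/m$ cores, and round the other sizes down to the form $p/2^j$. This
leaves $K\le\lceil\log_2m\rceil+1$ types. Given a schedule of the original platform,
move the tasks of the discarded nodes to one largest node, whose demand is then at
most $2p$. Halving all the shares and stretching time by $2^\alpha$ gives a valid
schedule of the new platform. We conclude with Theorem~\ref{th:algo}
and~\eqref{eq:explicit}, for which $A/c_{\min}=(K+1)/\alpha$. The hardness follows
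from Theorem~\ref{th:het} with $K$ large.\qed
\end{proof}

\subsection{A Few Nodes with Distinct Exponents}

Distinct exponents make the problem hard to approximate with only two nodes. The
reason is that, for suitable node sizes, each node is far more efficient than the
others on layers of a certain width. The tasks then behave as if they were bound to
one node, as in Theorem~\ref{th:shared}.

\begin{theorem}
\label{th:distinct}
Fix pairwise distinct exponents $\alpha_1,\dots,\alpha_K$, and consider the power-law
model with one node of each type, where the numbers of cores are part of the input.
Under Hypothesis~\ref{hyp}, the approximation threshold is
$\sup_{\theta\in\Theta}\sum_k\theta_k^{1-\alpha_k}$. The upper bound does not need the
hypothesis.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:algo} and from~\eqref{eq:power} with
$m_k=1$. For the lower bound, fix $\theta\in\Theta$, and let $q_k=1/\alpha_k$ and
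$q=2\max_kq_k$. As the $q_k$ are distinct, there is a $\beta>1$ such that
$4\beta^{-(q_k-q_l)^2}\le\eta/K$ for all $k\ne l$. We set
\[
g_k=\bigl\lceil\beta^{q_k^2}\bigr\rceil,\qquad
x_k=\bigl\lceil\beta^{q_k(q-2q_k)}\bigr\rceil,\qquad
p_k=Ng_kx_k ,
\]
and we apply Lemma~\ref{lem:pipe} with the durations $\theta_k$. A task of phase $k$
has length $\theta_k^{1-\alpha_k}x_k^{\alpha_k}$.

In the Yes case, such a task completes in its interval with $x_k/\theta_k$ cores of
node $k$. The demand on this node is at most $(1+\eta)p_k$. As in
Theorem~\ref{th:shared}, we get $\OPT\le(1+\eta)(Z+1)$.

In the No case, let $h$ be a layer of phase $k$, and let $\Delta=t_h-t_{h-1}$. We claim
that $\Delta\ge(1-2\eta)\theta_k^{1-\alpha_k}$, so we may assume that
$\Delta\le\theta_k^{1-\alpha_k}$. By Lemma~\ref{lem:count}, the number of tasks of this
layer that a node $l\ne k$ processes within $[t_{h-1},t_h]$ is at most
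\begin{align*}
p_l\,x_k^{-\alpha_kq_l}
&\le4N\beta^{\,q_l^2+q_l(q-2q_l)-q_l(q-2q_k)}\\
&=4N\beta^{\,q_k^2-(q_k-q_l)^2}\ \le\ \eta Ng_k/K .
\end{align*}
Node $k$ therefore processes at least $(1-2\eta)Ng_k$ of them. Lemma~\ref{lem:count}
gives
$\theta_k^{1-\alpha_k}x_k^{\alpha_k}\le\Delta\,(x_k/(1-2\eta))^{\alpha_k}$, which
implies the claim. Thus $\OPT\ge(1-2\eta)Z\sum_k\theta_k^{1-\alpha_k}$, and we let
$\eta\to0$ and $Z\to\infty$.\qed
\end{proof}

\section{Conclusion}

We have studied arbitrary graphs of malleable tasks on platforms where each task stays
on one node. A single algorithm, which combines proportional sharing with a placement
that is fair on average over the window of each task, achieves the ratio of
Definition~\ref{def:cert} up to any $\eps>0$. Under the hypothesis of Bazzi and
Norouzi-Fard, this ratio is optimal for every family of concave speedups on one node,
for a common exponent on arbitrarily many nodes of $K$ sizes, and for $K$ nodes with
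pairwise distinct exponents. The classical bounds $2$ and $K+1$ of list scheduling
become $2^\alpha$ and $(K+1)^\alpha$.

Two cases are not settled by our bounds. The first is that of many nodes with unequal
exponents, where Theorem~\ref{th:het} leaves a gap. The second is that of a fixed
number of nodes with the same exponent, where we have no matching lower bound. Our hard
instances are also far from being trees, for which better ratios are possible: on two
identical nodes, our ratio $(3/2)^\alpha$ for DAGs is larger than the ratio
$(4/3)^\alpha$ of~\cite{GMSV} for trees. On the practical side, the schedule only
requires each node to divide its cores according to fixed weights. It would be useful
to evaluate it in a task-based runtime system, and to account for the data transfers
between nodes.

\end{document}
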